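# A SHORT PROOF OF KATO'S THEOREM ON SECOND DERIVATIVES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato proved that a proper l.s.c. convex function $\phi$ on a separable real Hilbert space has a self-adjoint generalized second derivative, in the sense of Mosco convergence, on a dense subset of the graph of $\partial\phi$. We prove the full theorem directly from the existence of the proximal map, Lebesgue's differentiation theorem on the line, Fubini's theorem and the spectral theorem.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $\phi:H\to(-\infty,+\infty]$ is proper, lower semicontinuous (l.s.c.) and convex. We write $y\in\partial\phi(x)$ when $\phi(x)<\infty$ and
$$\phi(v)\ge\phi(x)+\langle y,v-x\rangle\qquad\text{for all }v\in H.$$

Extending a finite-dimensional result of Rockafellar [15], Kato [7] showed that $\phi$ has a generalized second derivative at a dense set of such pairs $(x,y)$. His proof uses Mignot's differentiability theorem for Lipschitz maps [9], Attouch's convergence theorems for subdifferentials [3], and the theory of maximal monotone operators and nonlinear semigroups.

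The proof below uses none of these, nor the theorems of Rademacher and Alexandrov. It rests on two observations. First, the proximal map is a gradient, so Fubini's theorem shows that its directional derivative $A$ at a random point is symmetric, and a symmetric map is automatically linear. Second, once $A$ is known to be symmetric, the limit of the second-order difference quotients can be written down in advance. Convergence then follows from the subgradient inequality, and the remaining assertions become statements about a multiplication operator. Earlier work and the sources of the individual steps are discussed in Remark 4.2.

## 2. Preliminaries

We use the terminology of [7]. A multi-valued operator $T$ in $H$ has domain $D(T)$ and graph $G(T)$. It is *linear* if $G(T)$ is a subspace of $H\times H$, and *positive* if $\langle h,f\rangle\ge0$ whenever $(h,f)\in G(T)$. It is *self-adjoint* if $G(T)$ equals
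$$G(T^*):=\{(v,w)\mid \langle f,v\rangle=\langle h,w\rangle\text{ for all }(h,f)\in G(T)\}.$$
The *minimal section* $T^0$ assigns to $h\in D(T)$ the element of least norm in $Th$.

Let $\operatorname{Epi}\psi:=\{(h,\lambda)\in H\times\mathbb R\mid\psi(h)\le\lambda\}$. Functions $\psi_t$ converge to $\psi$ as $t\downarrow0$ *in the sense of Mosco* if the following hold for every sequence of positive numbers $t_n\to0$.

**(M1)** If $p_n\in\operatorname{Epi}\psi_{t_n}$, then every weak limit of a subsequence of $(p_n)$ lies in $\operatorname{Epi}\psi$.

**(M2)** $\operatorname{Epi}\psi$ is contained in the set $L$ of strong limits of sequences $p_n\in\operatorname{Epi}\psi_{t_n}$.

The set $L=\{p\mid\operatorname{dist}(p,\operatorname{Epi}\psi_{t_n})\to0\}$ is closed, by the triangle inequality.

Besides basic measure theory, including Lebesgue's differentiation theorem for real functions of one variable, we take two textbook facts for granted.

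**(A) The proximal map** [12]. For each $u\in H$, the maximum
$$g(u):=\max_{v\in H}\big\{\langle u,v\rangle-\phi(v)-\tfrac12|v|^2\big\}\tag{2.1}$$
is attained at a unique point $Ju$. Moreover, $x=Ju$ if and only if $u-x\in\partial\phi(x)$.

**(B) The spectral theorem** [14, §§VII.2, VIII.3]. A symmetric operator $A$ on $H$ with $0\le A\le I$ is orthogonally equivalent to multiplication by a measurable function $a:\Omega\to[0,1]$ on a real space $L^2(\Omega,\mu)$, with $\mu$ finite. (The usual proof by cyclic vectors works over $\mathbb R$.) On such a space, multiplication by a finite measurable function $m\ge0$ is densely defined, positive and self-adjoint, and its square root is multiplication by $\sqrt m$. Both operators are taken on their maximal domains.

We record two consequences of (A). Adding two subgradient inequalities shows that every subdifferential is monotone, and hence
$$|Ju-Jv|^2\le\langle Ju-Jv,u-v\rangle.\tag{2.2}$$
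In particular, $J$ is 1-Lipschitz. Next, using $Ju$ and $Jv$ as competitors in (2.1) gives
$$\langle Ju,v-u\rangle\le g(v)-g(u)\le\langle Jv,v-u\rangle.\tag{2.3}$$
Thus $g$ is of class $C^1$ and $\nabla g=J$.

## 3. Main result

For $(x,y)\in G(\partial\phi)$ and $t>0$, put
$$\Delta_{x,y,t}(h):=t^{-2}\big(\phi(x+th)-\phi(x)-t\langle y,h\rangle\big).$$

**Theorem** (Kato [7]). *Let $\phi$ be a proper l.s.c. convex function on a separable real Hilbert space $H$. For every $(x,y)$ in some dense subset $E$ of $G(\partial\phi)$, there is a proper l.s.c. convex function $q=q_{x,y}$ on $H$ with the following properties.*

(i) *The possibly multi-valued operator $Q:=\partial q$ is linear, positive and self-adjoint.*

(ii) *$Q^0$ is a single-valued linear positive self-adjoint operator in the Hilbert space $\overline{D(Q)}$, and*
$$q(h)=\begin{cases}\frac12|(Q^0)^{1/2}h|^2&\text{if }h\in D((Q^0)^{1/2}),\\+\infty&\text{otherwise.}\end{cases}$$

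(iii) *$\Delta_{x,y,t}\to q$ in the sense of Mosco as $t\downarrow0$.*

**Remark.** The proof gives $Q=A^{-1}-I$, where $A$ is the Gâteaux derivative of $J$ at $x+y$ and the inverse is taken in the sense of graphs.

## 4. Proof of Theorem

The first lemma finds the points of $E$.

**Lemma 4.1.** *There is a dense set $U\subset H$ such that, for each $u\in U$, the strong limit*
$$Az:=\lim_{t\to0}t^{-1}\big(J(u+tz)-Ju\big)\tag{4.1}$$
*exists for all $z\in H$ and defines a symmetric linear operator with $0\le A\le I$.*

*Proof. Step 1: lines.* We check that a Lipschitz curve $\gamma:\mathbb R\to H$ is strongly differentiable almost everywhere. At almost every $s$, all of its coordinates in a fixed orthonormal basis are differentiable. The difference quotients at such an $s$ are bounded, so they converge weakly to a vector $v(s)$. The function $|v|$ is bounded and measurable. Integrating $\langle v,e\rangle$ for unit vectors $e$ gives
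$$\Big|\frac{\gamma(s+t)-\gamma(s)}t\Big|\le\frac1t\int_s^{s+t}|v(r)|\,dr.$$
For almost every $s$ the right side tends to $|v(s)|$, and then the weak convergence is strong.

*Step 2: planes.* Write $D_z(u)$ for the limit (4.1) when it exists. Let $S(h,k)$ be the set of $u$ at which $D_h(u)$ and $D_k(u)$ exist and
$$\langle D_h(u),k\rangle=\langle h,D_k(u)\rangle.\tag{4.2}$$
This is a Borel set, since $J$ is continuous and the limits can be tested along rational $t$. We claim that, for any $p,h,k\in H$,
$$p+rh+sk\in S(h,k)\quad\text{for almost every }(r,s)\in\mathbb R^2.\tag{4.3}$$

By Step 1 and Fubini's theorem, both derivatives exist for almost every $(r,s)$. The function $F(r,s):=g(p+rh+sk)$ has Lipschitz first partial derivatives, and the two sides of (4.2) are $\partial_r\partial_sF$ and $\partial_s\partial_rF$. By iterated integration, each of these bounded functions has integral
$$F(r_2,s_2)-F(r_1,s_2)-F(r_2,s_1)+F(r_1,s_1)$$
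over any rectangle $[r_1,r_2]\times[s_1,s_2]$. They therefore agree almost everywhere, which proves (4.3).

*Step 3: a random point.* Let $(e_n)$ be a dense sequence in $H$, and set
$$U:=\bigcap_{i\ne j}S(e_i,e_j).$$
Given $p\in H$ and $\varepsilon>0$, choose $c_n>0$ with $\sum c_n|e_n|<\varepsilon$. Let $\xi_n$ be independent random variables, with $\xi_n$ uniform on $[0,c_n]$. For $i\neq j$, fix all the variables except $\xi_i,\xi_j$ and apply (4.3). By Fubini's theorem, $p+\sum\xi_ne_n$ lies in $S(e_i,e_j)$ almost surely. There are countably many pairs $(i,j)$, so this point lies in $U$ almost surely. It is within $\varepsilon$ of $p$, and hence $U$ is dense.

Let $u\in U$. The quotients in (4.1) are 1-Lipschitz functions of $z$ and converge at each $e_n$. They therefore converge on all of $H$ to a 1-Lipschitz map $A$. By (4.2) and continuity,
$$\langle Ah,k\rangle=\langle h,Ak\rangle\qquad\text{for all }h,k\in H.$$
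The right side is linear in $h$ for each $k$, so $A$ is linear. Finally, (2.2) gives $0\le\langle Az,z\rangle\le|z|^2$. $\square$

The second lemma builds $q$ from $A$.

**Lemma 4.2.** *Let $A$ be a symmetric linear operator on $H$ with $0\le A\le I$. Put*
$$\ell_z(h):=\langle z-Az,\,h-\tfrac12Az\rangle,\qquad q:=\sup_{z\in H}\ell_z.$$
*Then $q$ is proper, l.s.c. and convex, and:*

(a) *$q(Az)=\frac12\langle z-Az,Az\rangle$ for all $z\in H$;*

(b) *if $q(h)<\infty$, there are $z_k\in H$ with $Az_k\to h$ and $q(Az_k)\le q(h)$;*

(c) *$q$ has properties* (i) *and* (ii) *of the Theorem.*

*Proof.* As a supremum of continuous affine functions, $q$ is l.s.c. and convex. By (B), we may assume that $H=L^2(\Omega,\mu)$ and that $A$ is multiplication by $a$. Let $Y$ be the closed subspace of functions vanishing almost everywhere on $\{a=0\}$, and let $m:=(1-a)/a$ on $\{a>0\}$. We claim that
$$q(h)=\frac12\int_{\{a>0\}}mh^2\,d\mu\quad\text{if }h\in Y,\qquad q(h)=+\infty\quad\text{if }h\notin Y.\tag{4.4}$$
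We have $\ell_z(h)=\int(1-a)(zh-\frac12az^2)\,d\mu$, and $zh-\frac12az^2\le h^2/(2a)$ where $a>0$. This gives "$\le$" in (4.4). For the reverse inequality, take $z_k:=h/(a+1/k)$. Then
$$\ell_{z_k}(h)\ge\frac12\int\frac{(1-a)h^2}{a+1/k}\,d\mu,$$
and the right side increases to the value asserted in (4.4).

Formula (4.4) gives properness and (a). It also gives (b), with the same $z_k$: pointwise $(az_k)^2\le h^2$, and for $h\in Y$ dominated convergence shows that $az_k\to h$ in $L^2$.

We turn to (c). By (a),
$$q(h)\ge\ell_z(h)=q(Az)+\langle z-Az,h-Az\rangle,\tag{4.5}$$
so $z-Az\in Q(Az)$. Conversely, let $f\in Qh$ and put $z:=h+f$. Monotonicity gives
$$0\le\langle f-(z-Az),h-Az\rangle=-|h-Az|^2.$$
Hence
$$G(Q)=\{(Az,z-Az)\mid z\in H\}=\{(h,f)\mid h-Ah=Af\}.\tag{4.6}$$
Thus $Q$ is linear, and it is positive because $a(1-a)\ge0$. A pair $(v,w)$ lies in $G(Q^*)$ exactly when $\langle z-Az,v\rangle=\langle Az,w\rangle$ for all $z$, that is, when $v-Av=Aw$. So $Q^*=Q$, which proves (i).

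The equation $(1-a)h=af$ in (4.6) says that $h\in Y$ and $f=mh$ on $\{a>0\}$. It leaves $f$ free on $\{a=0\}$, and the norm of $f$ is least when $f$ vanishes there. Therefore $Q^0$ is multiplication by $m$ in $Y$, on its maximal domain. In particular $\overline{D(Q)}=Y$, and (ii) follows from (B) and (4.4). $\square$

**Proof of Theorem.** By (A), the continuous map $u\mapsto(Ju,u-Ju)$ sends $H$ onto $G(\partial\phi)$. The image $E$ of the dense set $U$ is therefore dense in $G(\partial\phi)$.

Fix $u\in U$ and put $x:=Ju$, $y:=u-x$ and $\Delta_t:=\Delta_{x,y,t}$. Take $A$ from Lemma 4.1 and $q$ from Lemma 4.2. Then (i) and (ii) hold, and it remains to prove (iii).

For $z\in H$, let $J_tz:=t^{-1}(J(u+tz)-x)$, so that $J_tz\to Az$ strongly. By (A), $y+t(z-J_tz)\in\partial\phi(x+tJ_tz)$. The corresponding subgradient inequality at the point $x+th$, divided by $t^2$, reads
$$\Delta_t(h)\ge\Delta_t(J_tz)+\langle z-J_tz,h-J_tz\rangle\qquad(h\in H).\tag{4.7}$$
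The maxima defining $g(u+tz)$ and $g(u)$ are attained at $x+tJ_tz$ and $x$. Substituting these points, and then using $\nabla g=J$, we get
$$\begin{aligned}\langle z,J_tz\rangle-\Delta_t(J_tz)-\tfrac12|J_tz|^2&=t^{-2}\big(g(u+tz)-g(u)-t\langle x,z\rangle\big)\\&=t^{-2}\int_0^ts\,\langle J_sz,z\rangle\,ds\;\longrightarrow\;\tfrac12\langle Az,z\rangle.\end{aligned}\tag{4.8}$$
By Lemma 4.2(a), this means that
$$\Delta_t(J_tz)\to\tfrac12\langle z-Az,Az\rangle=q(Az)\qquad\text{as }t\downarrow0.\tag{4.9}$$

Now let $t_n\to0$ with $t_n>0$. Suppose that $(h_n,\lambda_n)\in\operatorname{Epi}\Delta_{t_n}$ converges weakly to $(h,\lambda)$ along a subsequence. Apply (4.7) to $h_n$. Since $J_{t_n}z$ converges strongly, we can pass to the limit by (4.9) and obtain
$$\lambda\ge q(Az)+\langle z-Az,h-Az\rangle=\ell_z(h).$$
Taking the supremum over $z$ gives $\lambda\ge q(h)$. This is (M1).

For (M2), note that $(Az,\lambda)\in L$ whenever $\lambda\ge q(Az)$. Indeed, by (4.9) it is the strong limit of
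$$\big(J_{t_n}z,\ \Delta_{t_n}(J_{t_n}z)+\lambda-q(Az)\big)\in\operatorname{Epi}\Delta_{t_n}.$$
By Lemma 4.2(b), such points $(Az,\lambda)$ are dense in $\operatorname{Epi}q$. Since $L$ is closed, (M2) follows. $\square$

**Remark 4.1.** (1) No points are lost in comparison with [7], because $U$ contains every point $u$ at which $J$ has a bounded linear Gâteaux derivative $A$. To see this, let $g_t(z)$ be the quotient of $g$ in (4.8). As there, $g_t(z)\to\frac12\langle Az,z\rangle$. By (2.3), $g_t(w)\ge g_t(z)+\langle J_tz,w-z\rangle$. In the limit, $Az$ is a subgradient of $\frac12\langle A\cdot,\cdot\rangle$ at $z$, so it equals the gradient $\frac12(A+A^*)z$. Thus $A$ is symmetric and $u\in U$.

(2) The proof also recovers [7, Remark 4.2(2)]. Suppose that $\dim H=d<\infty$. For every $p$, the point $p+\sum\xi_ne_n$ lies in $U$ almost surely. Integrating over $p$ shows that $H\setminus U$ is Lebesgue null. Its Lipschitz image $G(\partial\phi)\setminus E$ then has $d$-dimensional Hausdorff measure zero.

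**Remark 4.2.** (1) The plan of differentiating Minty's parametrization [11] of the graph is that of Rockafellar [15] and Kato, who notes in [7, Remark 4.2(1)] that $J$ can be used for it. The closest later work is that of Do [6], Borwein and Noll [5], and Noll [13]. These papers relate second derivatives in the sense of Mosco to derivatives of subdifferentials, regularizations and metric projections. For the finite-dimensional connection with Moreau envelopes, see [8] and its references.

The shortest derivation of the Theorem that we know from this literature has three stages: a Rademacher-type theorem in Hilbert space [2, 9], an equivalence based on Attouch's theorem [3], and an identification of the limit. The proof above carries out all three stages without quoting such results. The saving comes from proving symmetry first. This removes the usual argument that directional derivatives are additive. It also removes the need to show that a limit of subdifferentials is a subdifferential and then to recover its potential.

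(2) The individual tools are not new.

- Step 1 of Lemma 4.1 is the classical Radon–Nikodým property of Hilbert space.
- Step 2 is the familiar proof of Schwarz's theorem by Fubini's theorem. Minguzzi [10] gives an account of its almost-everywhere form, which goes back to Tolstov.
- Random series as in Step 3 are standard in the differentiability theory of Aronszajn, Christensen and Mankiewicz; see [4, Chapter 6]. That symmetric maps are linear is folklore.
- The splitting of a self-adjoint relation into an operator and a purely multi-valued part goes back to Arens [1].
- Passing to the limit in a subgradient inequality such as (4.7) is also a step in the usual proof of Attouch's theorem.

What we offer is their combination into a short direct proof.

(3) Wang [16] has recently shown that a *continuous* convex function on a separable Hilbert space has a second-order Gâteaux expansion at a dense set of points. That result concerns pointwise convergence of the quotients to a bounded quadratic form. The Theorem concerns Mosco convergence, allows $\phi$ to take the value $+\infty$, and asserts density in the graph of $\partial\phi$. We make no use of [16].
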